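\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Adaptive Estimation with a Single Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of a norm regularized estimator depends on two choices, the norm and the regularization parameter, and the best choice of each depends on the unknown signal. We show that one fixed norm can take the place of both choices. For \emph{any} countable family of norms there is a single norm whose normalized risk in Gaussian denoising is, at every signal and every noise level, at most an absolute constant times the sum of the normalized risk and the code length of any member. The comparison is with the actual risks of the members, not with upper bounds on them. Consequently every norm has a companion norm which, with a signal-independent parameter, matches the best point of the original regularization path chosen in hindsight. The additive cost is $\log p$ plus the iterated logarithm of the aspect ratio of the norm, and both terms are necessary. The guarantees are certified by a localized Gaussian width, and so yield error bounds for sub-Gaussian designs and generalized linear models. The proof combines an entropy inequality with a fixed point theorem. It does not give an efficient algorithm.
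\end{abstract}

\section{Introduction}

A structured parameter $\theta^*\in\R^p$ is commonly estimated from a sample $Z^n=\{(y_i,X_i)\}_{i=1}^n$ by solving
\begin{equation}\label{eq:est}
\hat\theta_{\lambda_n}\in\argmin_{\theta\in\R^p}~\cL(\theta;Z^n)+\lambda_nR(\theta),
\end{equation}
where $\cL$ is a convex loss and $R$ is a norm. The non-asymptotic theory of \eqref{eq:est} began with the $L_1$ norm, moved on to decomposable norms \cite{nrwy}, and was extended to all norms by Banerjee, Chen, Fazayeli and Sivakumar \cite{bcfs}. At noise level $\sigma$ they take $\lambda_n$ of order $\sigma w(\Omega_R)/\sqrt n$, where $w(\Omega_R)$ is the Gaussian width of the unit ball of $R$. Their error bound is of order $\sigma\psi\,w(\Omega_R)/\sqrt n$, with $\psi$ a norm compatibility constant.

A natural benchmark is the estimator which minimizes the loss subject to $R(\theta)\le R(\theta^*)$. Its sample complexity and error are governed by the width of
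\[
\bar A_c(\theta^*)=\cone\{\Delta: R(\theta^*+\Delta)\le R(\theta^*)\}\cap B_2^p
\]
\cite{crpw,almt,oth}, which never exceeds $\psi\,w(\Omega_R)$. This estimator, however, has to be told $R(\theta^*)$. In \cite{bcfs} the error sets of the two estimators are shown to have comparable widths inside a ball of radius $\rho$, up to a factor $1+O(\|\theta^*\|/\rho)$. The factor is large at the small radii which determine the error, and the loss can be real. For $R(\theta)=|\theta_1|+M|\theta_2|$ and $\theta^*=(0,1)$, at low noise, the above choice of $\lambda_n$ gives an error about $M$ times that of the constrained estimator.

For the $L_1$ norm a remedy is known. The Lasso attains the optimal rate when $\lambda_n$ is set using the sparsity, whereas a different norm, SLOPE, attains it with a fixed parameter \cite{slope,suca,blt}. For general norms, the sharp bounds we know of involve a parameter that depends on $\theta^*$ \cite{oyha,leme}. One can also use the data to select or aggregate estimators \cite{bima,leba,bagg,bezh}, but the result is in general no longer of the form \eqref{eq:est}. Sums and maxima of norms have known limitations \cite{ojfeh,ksj}. Optimal regularizers have been sought for $L_1$ balls \cite{dele}, for a given model set \cite{tgv}, and for a given signal distribution \cite{losc,cemo}. These works leave open whether SLOPE is an accident of the $L_1$ norm.

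We show that it is not. The results fall into four groups.

\smallskip\noindent{\bf Aggregation by a single norm:} Let $r_R(\theta,\tau)$ be the mean squared error, divided by $\tau^2$, of denoising $\theta$ in Gaussian noise of level $\tau$ with penalty $\tau R$. Given norms $R_1,R_2,\ldots$ and weights $\pi_j>0$ with $\sum_j\pi_j\le1$, we construct a norm $\tilde R$ such that
\begin{equation}\label{eq:intro}
r_{\tilde R}(\theta,\tau)\le C\min_j\Big\{r_{R_j}(\theta,\tau)+\log\frac e{\pi_j}\Big\}\qquad\text{for all }\theta\in\R^p,\ \tau>0 .
\end{equation}
Nothing is assumed about the norms or about how they relate to each other.

\smallskip\noindent{\bf Removing the regularization parameter:} Applied to the multiples of one norm $R$, this gives a companion $\tilde R$ which needs no tuning. Let $\chi_R$ be the aspect ratio of the unit ball of $R$. The companion attains $w^2(\bar A_c(\theta))$ at every $\theta$, up to a constant factor and an additive $\log\log\chi_R$. With a further additive $\log p$, it matches an oracle who sees both the signal and the noise and then picks the best $\lambda$.

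\smallskip\noindent{\bf Lower bounds:} No estimator can avoid the $\log p$ term, and no convex penalty can avoid the $\log\log\chi_R$ term.

\smallskip\noindent{\bf Sub-Gaussian designs and generalized linear models:} We prove \eqref{eq:intro} with a localized Gaussian width on the left side, although the right side involves only risks. This stronger form gives error bounds for \eqref{eq:est} under sub-Gaussian designs and noise.

\smallskip\noindent{\bf Combining the results:} Consider squared loss, an isotropic sub-Gaussian design and any norm $R$. Regularize with $\tilde R$ and $\lambda_n\asymp\sigma/\sqrt n$. For every $\theta^*$, with high probability,
\[
\|\hat\theta_{\lambda_n}-\theta^*\|^2\lesssim\frac{\sigma^2}{n}\Big(1+w^2(\bar A_c(\theta^*))+\log\log(e\chi_R)\Big),
\]
once $n$ exceeds a constant multiple of the quantity in parentheses. Neither $\psi$ nor $w(\Omega_R)$ appears, and $\tilde R$ depends only on $R$.

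\smallskip
Section~\ref{sec:main} states the aggregation theorem and describes the construction. Section~\ref{sec:lambda} removes the parameter and gives the lower bounds. Sections~\ref{sec:ls}, \ref{sec:ex} and \ref{sec:glm} treat least squares, examples and generalized linear models, and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm and $B_2^p$ its unit ball. The vector $g$ is standard Gaussian with law $\gamma$, and $w(S)=E\sup_{u\in S}\ip gu$. The letters $c,C$ denote positive absolute constants which may change between occurrences.

\section{Localized Width and Recovery Guarantees}\label{sec:main}

\subsection{Risk and Localized Width}

A \emph{penalty} is a closed proper convex function $f:\R^p\to(-\infty,\infty]$. Write $\prox_f(y)$ for the minimizer of $\frac12\|y-x\|^2+f(x)$. For $\theta\in\R^p$ and $\tau>0$, define the \emph{normalized risk} and the \emph{localized width} by
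\begin{align*}
r_f(\theta,\tau)&=\tau^{-2}E\|\prox_{\tau f}(\theta+\tau g)-\theta\|^2,\\
\cW_f(\theta,\tau)&=\inf_{\theta':f(\theta')<\infty}\left\{\frac{\|\theta'-\theta\|^2}{\tau^2}+E\sup_{u\in\R^p}\Big[2\ip gu-\|u\|^2-2\,\frac{f(\theta'+\tau u)-f(\theta')}{\tau}\Big]\right\}.
\end{align*}
The second quantity is an approximation error plus a Gaussian width in which each direction is charged for its length and for the increase it causes in $f$. Such quantities, and the argument for the next lemma, are familiar from \cite{chat,lrs,bshape}.

\begin{lemm}\label{lem:basic}
For every penalty $f$ we have $r_f(\theta,\tau)\le\cW_f(\theta,\tau)$, and $\cW_f(\theta,\tau)$ is nonincreasing in $\tau$.
\end{lemm}

For a given penalty the bound can be very loose. If $f$ is the indicator of $B_2^p$, then $r_f(0,1)\le1$, while $\cW_f(0,1)$ is of order $\sqrt p$.

\subsection{Aggregation of Norms}

The following is our main result.

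\begin{theo}\label{thm:main}
Let $(f_j)_{j\ge1}$ be a finite or countable family of penalties on $\R^p$, and let $\pi_j>0$ satisfy $\sum_j\pi_j\le1$. There is a convex function $f:\R^p\to\R$ such that, for all $\theta\in\R^p$ and all $\tau>0$,
\[
r_f(\theta,\tau)\le\cW_f(\theta,\tau)\le550\,\min_j\Big\{r_{f_j}(\theta,\tau)+\log\frac e{\pi_j}\Big\}.
\]
If every $f_j$ is even and positively homogeneous, then $f$ can be taken to be a norm.
\end{theo}

The constant has not been optimized. Even for a family with one member the theorem has content. Whatever risk a convex penalty achieves, for whatever reason, is certified by a Gaussian width argument for some other penalty, up to a constant factor and an additive constant. In this sense the width method is complete for convex regularization.

\subsection{The Construction}\label{sec:constr}

Fix finitely many \emph{sites} $a$. Each consists of a signal $\theta_a$, a noise level $\tau_a$ and the index $j_a$ of a competitor. Put
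\[
r_a=r_{f_{j_a}}(\theta_a,\tau_a),\qquad d_a=r_a+\log(e/\pi_{j_a}).
\]
For a probability vector $\nu$ on the sites and $s\in\R^p$, let $U(s)$ be the unique real number such that
\begin{equation}\label{eq:U}
\sum_aq_a(s)=1,\qquad\text{where}\quad q_a(s)=\nu_a\exp\Big(\frac{\ip s{\theta_a}-U(s)}{\tau_a}\Big).
\end{equation}
Thus $U$ is a soft maximum of linear functions in which each site has its own temperature. The candidate penalty is essentially the convex conjugate of $U$.

Let $\mu_a$ be the probability measure proportional to $\exp((\ip s{\theta_a}-U(s))/\tau_a)\,\gamma(ds)$. Let $m_a$ be its mean and $v_a=p-\tr\operatorname{Cov}(\mu_a)$ its variance deficit. We will see that $2\|m_a\|^2+3v_a$ controls the localized width of the candidate at site $a$. The key step shows that every $\nu$ serves at least one site well.

\begin{lemm}\label{lem:key}
For every $\nu$ there is a site $a$ with $\nu_a>0$ and $2\|m_a\|^2+3v_a\le160\,d_a$.
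\end{lemm}

To prove this we draw $g$, and then a random site with probabilities $q_a(g)$. We add to $g$ a fresh Gaussian vector, corrected by the denoising error of that site's competitor. Convexity of the competitors implies that little information about the site is lost. But adding noise always loses information when the conditional means $m_a$ are large. A fixed point theorem then gives one $\nu$ which serves all sites, and compactness handles all $(\theta,\tau)$ together. The idea of balancing cells by adjusting weights is borrowed from semi-discrete optimal transport \cite{aha}.

\section{Removing the Regularization Parameter}\label{sec:lambda}

For a norm $R$ on $\R^p$ let
\[
\chi_R=\frac{\max_{\|u\|=1}R(u)}{\min_{\|u\|=1}R(u)},\qquad\eta_R=1+\log\log(e\chi_R).
\]

\begin{theo}\label{thm:comp}
For every norm $R$ on $\R^p$ there is a norm $\tilde R$ such that, for all $\theta\in\R^p$ and $\tau>0$,
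\begin{align}
\cW_{\tilde R}(\theta,\tau)&\le C\big(w^2(\bar A_c(\theta))+\eta_R\big),\label{eq:cone}\\
\cW_{\tilde R}(\theta,\tau)&\le C\Big(\tau^{-2}E\inf_{\lambda\ge0}\|\prox_{\lambda R}(\theta+\tau g)-\theta\|^2+\log p+\eta_R\Big).\label{eq:path}
\end{align}
\end{theo}

The infimum in \eqref{eq:path} is inside the expectation. Hence $\tilde R$ competes with every rule for choosing $\lambda$. By Lagrange duality it also competes with the estimators constrained by $R\le t$, for every rule for choosing $t$.

The theorem applies to regression with an arbitrary fixed design $X\in\R^{n\times p}$. Let $R_X(z)=\min\{R(\theta):X\theta=z\}$, which is a norm on the range of $X$. The fitted values of \eqref{eq:est} with squared loss are obtained by projecting $y$ onto this range and applying the proximal map of a multiple of $R_X$. Theorem~\ref{thm:comp} for $R_X$ therefore gives the following, with no restricted eigenvalue condition.

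\begin{coro}
Let $X\ne0$ and $y=X\theta^*+\sigma g$, and let $\hat\theta_\lambda$ minimize $\frac12\|y-X\theta\|^2+\lambda R(\theta)$. There is a seminorm $\tilde R$, depending only on $R$ and $X$, such that for all $\theta^*$ and $\sigma>0$, any minimizer $\tilde\theta$ of $\frac12\|y-X\theta\|^2+\sigma\tilde R(\theta)$ satisfies
\[
E\|X(\tilde\theta-\theta^*)\|^2\le C\,E\inf_{\lambda\ge0}\|X(\hat\theta_\lambda-\theta^*)\|^2+C\sigma^2\big(\log\operatorname{rank}X+\eta_{R_X}\big).
\]
\end{coro}

\noindent{\bf Necessity of the additive terms:} The next result shows that the additive terms in Theorem~\ref{thm:comp} have the right order, up to the trivial cap of order $p$.

\begin{theo}\label{thm:lower}
The following hold for all $p\ge C$.
\begin{enumerate}
\item[(a)] There are a norm $R$ with $\chi_R\le p^2$ and a finite set $\Theta$ such that $E\inf_\lambda\|\prox_{\lambda R}(\theta+g)-\theta\|^2\le C$ on $\Theta$, while every estimator based on $\theta+g$ has mean squared error at least $c\log p$ at some $\theta\in\Theta$.
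\item[(b)] For every integer $N$ with $\log p\le N\le e^{cp}$, there are a norm $R$ with $\eta_R\le C\log N$ and a finite set $\Theta$ such that $w(\bar A_c(\theta))\le C$ and $\inf_\lambda\sup_\tau r_{\lambda R}(\theta,\tau)\le C$ on $\Theta$, while every penalty $f$ has $\sup_\tau r_f(\theta,\tau)\ge c\log N$ at some $\theta\in\Theta$.
\end{enumerate}
\end{theo}

\section{Least Squares Models: Sub-Gaussian Designs}\label{sec:ls}

Write $\|Y\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(E|Y|^q)^{1/q}$. Let $y_i=\ip{X_i}{\theta^*}+\omega_i$, where the pairs $(X_i,\omega_i)$ are i.i.d., and let $\cL(\theta)=\frac1{2n}\|y-X\theta\|^2$. We make two assumptions.

\smallskip\noindent{\bf Design:} $E[X_iX_i^T]=I$ and $\|\ip{X_i}u\|_{\psi_2}\le\kappa\|u\|$ for all $u$, where $\kappa\ge1$.

\noindent{\bf Noise:} $E[\omega_iX_i]=0$ and $\|\omega_i\|_{\psi_2}\le\sigma$.

\begin{theo}\label{thm:ls}
Let $R$ be any norm, $t\ge1$, $\lambda_n>0$ and $D=\cW_R(\theta^*,\lambda_n)+t$. If $\lambda_n\ge C\kappa^2\sigma/\sqrt n$ and $n\ge C\kappa^4D$, then with probability at least $1-3e^{-t}$ every solution of \eqref{eq:est} satisfies
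\[
\|\hat\theta_{\lambda_n}-\theta^*\|^2\le C\lambda_n^2D .
\]
\end{theo}

The proof is a localization argument of the usual kind \cite{bcfs,leme}. The point is that for the norms of Theorems~\ref{thm:main} and \ref{thm:comp}, $D$ is bounded by the right sides given there. One norm serves all sample sizes, all noise levels and all such designs.

\smallskip\noindent{\bf Anisotropic designs:} Suppose that $E[X_iX_i^T]=\Sigma$ and that $\Sigma^{-1/2}X_i$ satisfies the design assumption. We apply the results to the parameter $\Sigma^{1/2}\theta$ and the norm $R(\Sigma^{-1/2}\,\cdot\,)$. The companion then depends on $\Sigma$, and the bound is on $\|\Sigma^{1/2}(\hat\theta_{\lambda_n}-\theta^*)\|$.

\section{Examples and Applications}\label{sec:ex}

\noindent{\bf $L_1$ norm:} Here $\chi_R=\sqrt p$, and $w^2(\bar A_c(\theta))\le Cs\log(ep/s)$ for $s$-sparse $\theta$ \cite{crpw}. The term $\eta_R$ is absorbed, and \eqref{eq:cone} gives the rate $\sigma^2s\log(ep/s)/n$ with a parameter free of $s$. This is the known guarantee of SLOPE, obtained here without using any symmetry of the norm.

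\smallskip\noindent{\bf Total variation:} Total variation on a connected graph with $p$ vertices is a norm on the vectors of mean zero, with $\chi_R\le p^2$. Even on a path, the fast rates of \cite{glcs} use a parameter that depends on the signal. By \eqref{eq:path}, on every such graph a fixed penalty matches the best total variation denoiser in hindsight, up to a constant factor and an additive $C\tau^2\log p$.

\smallskip\noindent{\bf Ellipsoidal norms:} If $R(\theta)=\|Q\theta\|$ with $Q$ invertible, then the error cone at any $\theta\ne0$ is a half-space, so bounds based on it are of order $p$. The regularization path is that of Tikhonov regularization, and \eqref{eq:path} gives the risk of its best point.

\smallskip\noindent{\bf All describable norms:} Fix a prefix-free binary language for describing norms on $\R^p$, and give a description of length $k$ the weight $2^{-k}$. Theorem~\ref{thm:main} yields a universal norm, whose normalized risk is at most $C(r_R(\theta,\tau)+k)$ for every norm $R$ with a description of length $k\ge1$.

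\section{Generalized Linear Models}\label{sec:glm}

Let $\cL(\theta)=\frac1n\sum_i\{\varphi(\ip{X_i}\theta)-y_i\ip{X_i}\theta\}$, where $\varphi''$ is continuous and $0<\varphi''\le1$. Logistic regression is an example. The noise is now $\omega_i=y_i-\varphi'(\ip{X_i}{\theta^*})$, and we keep the two assumptions of Section~\ref{sec:ls}. As in \cite{nrwy,bcfs}, curvature is measured on a compact interval:
\[
\ell=\min\{\varphi''(x):|x|\le16\kappa^2\|\theta^*\|+1\}.
\]

\begin{theo}\label{thm:glm}
There is a constant $C'$, depending only on $\kappa$ and $\ell$, for which the following holds. Let $R,t,\lambda_n,D$ be as in Theorem~\ref{thm:ls}. If $\lambda_n\ge C\kappa^2\sigma/\sqrt n$, $n\ge C'D$ and $C'\lambda_n^2D\le1$, then with probability at least $1-3e^{-t}$ every solution of \eqref{eq:est} satisfies $\|\hat\theta_{\lambda_n}-\theta^*\|^2\le C'\lambda_n^2D$.
\end{theo}

Thus the same companion norm can be used for every loss of this form.

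\section{Conclusions}\label{sec:conc}

Up to absolute constants, the class of norm regularized estimators is closed under aggregation, at all signals and noise levels at once. This gives a general answer to the question, raised in \cite{bcfs}, of how regularized and constrained estimators compare. With a given norm and the standard parameter, the regularized estimator can be arbitrarily worse. After a change of norm it is as good, up to a constant factor and additive terms which we have determined.

The norms are obtained by a fixed point and compactness argument, and we do not claim that they can be evaluated efficiently. It remains to find out which tractable norms have tractable companions.

\section*{Appendix}
\appendix

\section{Background and Preliminaries}

We use the following known facts.

\smallskip\noindent{\bf Fact 1 (convex analysis).} Let $f$ be a penalty with conjugate $f^*$. Then $s\in\partial f(x)$ if and only if $x\in\partial f^*(s)$, and $\partial f$ is monotone with closed graph. We have $x=\prox_f(y)$ if and only if $y-x\in\partial f(x)$, and $\prox_f$ is $1$-Lipschitz. The function $y\mapsto\min_x\{f(x)+\frac12\|y-x\|^2\}$ is convex, with gradient $y-\prox_f(y)$.

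\smallskip\noindent{\bf Fact 2 (Gaussian concentration).} For Lipschitz $F$, $\operatorname{Var}F(g)\le E\|\nabla F(g)\|^2$. For $1$-Lipschitz $F_1,\dots,F_N$, $E\min_iF_i(g)\ge\min_iEF_i(g)-\sqrt{2\log N}$.

\smallskip\noindent{\bf Fact 3 (Talagrand \cite{tala96}).} Every probability measure $\mu$ admits a coupling $Y\sim\mu$, $g\sim\gamma$ with $E\|Y-g\|^2\le2\KL(\mu\|\gamma)$. In particular $E\dist^2(g,S)\le2\log(1/\gamma(S))$.

\smallskip\noindent{\bf Fact 4 (Caffarelli \cite{caff}).} If $\mu$ is proportional to $e^{-V}\gamma$ with $V$ convex, then $\mu$ is the law of $T(g)$, where $T$ is $1$-Lipschitz and is the gradient of a convex function.

\smallskip\noindent{\bf Fact 5 (Knaster, Kuratowski and Mazurkiewicz \cite{kkm}).} Let $F_1,\dots,F_N$ be closed subsets of the simplex of probability vectors on $N$ points. If every $\nu$ lies in some $F_a$ with $\nu_a>0$, then $\bigcap_aF_a\neq\emptyset$.

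\smallskip\noindent{\bf Fact 6 (generic chaining \cite{tala14}, \cite[Theorem 5.5]{dirk}).} Let $Y,Y_1,\dots,Y_n$ be i.i.d.\ vectors with $\|\ip Yu\|_{\psi_2}\le\kappa\|u\|$ for all $u$, and let $S\subseteq\rho B_2^p$. If $EY=0$, then $E\sup_{u\in S}\ip Yu\le C\kappa\,w(S)$. In general, for $t\ge1$ and $\Gamma=w(S)+\rho\sqrt t$, with probability at least $1-e^{-t}$,
\[
\sup_{u\in S}\Big|\frac1n\sum_i\ip{Y_i}u^2-E\ip Yu^2\Big|\le C\kappa^2\Big(\frac{\rho\Gamma}{\sqrt n}+\frac{\Gamma^2}n\Big).
\]

If $s\in\partial f(\theta)$ then $\prox_{\tau f}(\theta+\tau s)=\theta$. Hence Fact 1 gives the bound, known from \cite{oyha},
\begin{equation}\label{eq:subd}
r_f(\theta,\tau)\le E\dist^2(g,\partial f(\theta)).
\end{equation}

\section{Localized Width and Recovery Guarantees}

\subsection{Proof of Lemma \ref{lem:basic}}

Let $\hat\theta=\prox_{\tau f}(\theta+\tau g)$. The objective defining $\hat\theta$ is $1$-strongly convex. Comparing its values at $\hat\theta$ and $\theta'$ gives
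\[
\|\hat\theta-\theta\|^2\le\|\theta'-\theta\|^2+2\tau\ip g{\hat\theta-\theta'}-\|\hat\theta-\theta'\|^2-2\tau\big(f(\hat\theta)-f(\theta')\big).
\]
Write $\hat\theta=\theta'+\tau u$, divide by $\tau^2$ and take expectations. The second claim holds because the difference quotients of a convex function are nondecreasing in $\tau$. \qed

\subsection{From Moments to Localized Width}

The function $U$ in \eqref{eq:U} is convex, since its epigraph is a sublevel set of the convex function $(s,t)\mapsto\sum_a\nu_a\exp((\ip s{\theta_a}-t)/\tau_a)$. By the implicit function theorem, $U$ is smooth in $s$ and jointly continuous in $(s,\nu)$, and $\nabla U$ is a convex combination of the $\theta_a$. Also $U(0)=0$. By dominated convergence, $m_a$ and $v_a$ are continuous functions of $\nu$ on the closed simplex.

\begin{lemm}\label{lem:moment}
For every site, $0\le v_a\le p$. There is a number $\Lambda$ depending only on $p$ such that the function $f(x)=\max_{\|s\|\le\Lambda}\{\ip sx-U(s)\}$ satisfies
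\[
\cW_f(\theta_a,\tau_a)\le2\|m_a\|^2+3v_a+1
\]
at every site with $\|m_a\|^2\le80(p+2)$.
\end{lemm}

\begin{proof}
We drop the index $a$. Let $S=T(g)\sim\mu$ be as in Fact 4. Since $0\preceq\nabla T\preceq I$, Gaussian integration by parts and Fact 2 give
\[
p\ \ge\ E\tr\nabla T(g)=E\ip Sg\ \ge\ E\|\nabla T(g)\|_F^2\ \ge\ \tr\operatorname{Cov}(S)=p-v .
\]
Hence $0\le v\le p$, and
\begin{equation}\label{eq:w2}
E\|S-g\|^2=\|m\|^2+(p-v)+p-2E\ip Sg\le\|m\|^2+v .
\end{equation}
The negative log-density of $\mu$ has gradient $s+(\nabla U(s)-\theta)/\tau$. Integration by parts under $\mu$ therefore gives
\[
\theta':=E\nabla U(S)=\theta-\tau m,\qquad E\ip{\nabla U(S)}{S-m}=\tau v .
\]
Let $G(s)=U^*(\theta')+U(s)-\ip s{\theta'}\ge0$. By Jensen's inequality,
\[
U^*(\theta')\le EU^*(\nabla U(S))=E\big[\ip{\nabla U(S)}S-U(S)\big].
\]
Consequently $G(m)\le EG(S)\le\tau v$.

For $\|s\|\le\Lambda$, the definition of $f$ and the inequality $f\le U^*$ give $f(\theta'+\tau u)-f(\theta')\ge\tau\ip su-G(s)$. So the supremum in the definition of $\cW_f$, at this $\theta'$, is at most
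\[
\|g-s\|^2+2G(s)/\tau .
\]
Take $\Lambda^2\ge80(p+2)$. Use $s=S$ when $\|S\|\le\Lambda$, and $s=m$ otherwise. With \eqref{eq:w2} we obtain
\[
\cW_f(\theta,\tau)\le2\|m\|^2+3v+E\big[(\|g-m\|^2+2v)\mathbf 1\{\|S\|>\Lambda\}\big].
\]
We have $P(\|S\|>\Lambda)\le(\|m\|^2+p)/\Lambda^2$. By the Cauchy--Schwarz inequality, the last term is at most $1$ once $\Lambda$ is large enough in terms of $p$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

Discard the sites with $\nu_a=0$. Draw $g\sim\gamma$, and then a random site $A$ with $P(A=a\mid g)=q_a(g)$. The law of $g$ given $A=a$ is $\mu_a$. By the law of total variance,
\begin{equation}\label{eq:tv}
Ev_A=E\|m_A\|^2=:J .
\end{equation}
Define the normalized error of the competitor at site $a$ by
\[
e_a(x)=\tau_a^{-1}\big(\prox_{\tau_af_{j_a}}(\theta_a+\tau_ax)-\theta_a\big).
\]
Let $g'\sim\gamma$ be independent of $(g,A)$, so that $E\|e_a(g')\|^2=r_a$. Put
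\[
\xi=g'-e_A(g'),\qquad Z=g+\xi .
\]
We bound the difference of conditional Shannon entropies $H(A\mid Z)-H(A\mid g)$ from both sides.

\smallskip\noindent{\bf Step 1: Lower bound.} Condition on $A=a$. Let $\bar e=Ee_a(g')$ and $h=(m_a-\bar e)/2$, and consider
\[
(Z_1,Z_2)=(g-e_a(g')-h,\ g'+h).
\]
The map $(g,g')\mapsto(Z_1,Z_2)$ is a bijection which preserves Lebesgue measure, and hence differential entropy. The divergence of the law of $(Z_1,Z_2)$ from $\gamma\otimes\gamma$ is therefore $\KL(\mu_a\|\gamma)$ plus half the change in the second moment. This half change equals
\[
-\ip{m_a}{\bar e+h}+\tfrac12r_a+\ip{\bar e}h+\|h\|^2=\tfrac12r_a-\tfrac14\|m_a+\bar e\|^2\le\tfrac34r_a-\tfrac18\|m_a\|^2 .
\]
Here we used $\|m_a+\bar e\|^2\ge\frac12\|m_a\|^2-\|\bar e\|^2$ and $\|\bar e\|^2\le r_a$. Since $Z=Z_1+Z_2$, data processing gives
\[
\KL\big(\mathrm{law}(Z\mid A=a)\,\big\|\,N(0,2I)\big)\le\KL(\mu_a\|\gamma)+\tfrac34r_a-\tfrac18\|m_a\|^2 .
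\]
Now average over $A$. The left side becomes at least the mutual information of $A$ and $Z$. The first term on the right becomes the mutual information of $A$ and $g$. Thus
\begin{equation}\label{eq:low}
H(A\mid Z)-H(A\mid g)\ge\tfrac18J-\tfrac34Er_A .
\end{equation}

\noindent{\bf Step 2: Normalizing the competitors.} For each site $a$ put
\[
V_a(s)=\frac{f_{j_a}^*(s)-\ip s{\theta_a}}{\tau_a}+\zeta_a,\qquad M_a(x)=\min_s\Big\{V_a(s)+\tfrac12\|x-s\|^2\Big\}.
\]
The function $M_a$ is finite and convex, so we can choose the constant $\zeta_a$ to make $Ee^{-M_a(g')}=1$. By Fact 1 we have $x-e_a(x)\in\partial f_{j_a}(\theta_a+\tau_ae_a(x))$, which is equivalent to $e_a(x)\in\partial V_a(x-e_a(x))$. Hence the minimum is attained at $s=x-e_a(x)$, and $\nabla M_a=e_a$.

We now use a transport argument in the style of \cite{bogo}. Let $Y$ have law $e^{-M_a}\gamma$, coupled with $g'$ as in Fact 3, so that $\frac12E\|Y-g'\|^2\le-EM_a(Y)$. By convexity,
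\[
M_a(g')\le M_a(Y)+\ip{e_a(g')}{g'-Y}\le M_a(Y)+\tfrac12\|g'-Y\|^2+\tfrac12\|e_a(g')\|^2 .
\]
So $EM_a(g')\le r_a/2$, that is, $EV_a(g'-e_a(g'))\le0$. As $g'$ is independent of $A$,
\begin{equation}\label{eq:V}
EV_A(\xi)\le0 .
\end{equation}

\noindent{\bf Step 3: Upper bound.} We build a predictor of $A$ from $Z$. For $z\in\R^p$ and $t\in\R$ let
\[
L_a(z,t)=\nu_a\exp\Big(\frac{\ip z{\theta_a}-t}{\tau_a}-\zeta_a\Big).
\]
This decreases from $\infty$ to $0$ in $t$. For each index $j$ used by some site and each integer $k\ge0$, let $t_{j,k}(z)$ solve $\sum_{a:j_a=j}L_a(z,t)=e^k$. Define
\[
Q(a\mid z)=\pi_{j_a}\sum_{k\ge0}2^{-k-1}e^{-k}L_a\big(z,t_{j_a,k}(z)\big).
\]
Then $\sum_aQ(a\mid z)\le1$, and so $H(A\mid Z)\le-E\log Q(A\mid Z)$.

Let $t^\circ=U(g)+f^*_{j_A}(\xi)$. This is finite because $\xi$ is a subgradient of $f_{j_A}$. For every site $a$ with $j_a=j_A$, the definitions give
\begin{equation}\label{eq:factor}
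L_a(Z,t^\circ)=q_a(g)\,e^{-V_a(\xi)} .
\end{equation}
Moreover $V_a(\xi)\ge M_a(g')-\frac12\|e_A(g')\|^2$, by the definition of $M_a$. Therefore
\[
\sum_{a:j_a=j_A}L_a(Z,t^\circ)\le e^{\|e_A(g')\|^2/2}\,\Phi,\qquad\text{where}\quad\Phi=\sum_aq_a(g)e^{-M_a(g')}.
\]
Since $g$ and $g'$ are independent, $E\Phi=1$. Let $K$ be the least nonnegative integer such that the left side is at most $e^K$. Using $\max(\log\Phi,0)\le\Phi/2$, we get
\[
EK\le\tfrac32+\tfrac12Er_A .
\]
By monotonicity, $t_{j_A,K}(Z)\le t^\circ$. Keeping only the term $k=K$ in $Q$ and using \eqref{eq:factor},
\[
Q(A\mid Z)\ge\pi_{j_A}\,e^{-2K-1}\,q_A(g)\,e^{-V_A(\xi)} .
\]
Take logarithms and expectations. Since $-E\log q_A(g)=H(A\mid g)$, inequality \eqref{eq:V} gives
\begin{equation}\label{eq:up}
H(A\mid Z)-H(A\mid g)\le E\log(1/\pi_{j_A})+Er_A+4 .
\end{equation}

Together, \eqref{eq:low} and \eqref{eq:up} give $J\le14Er_A+8E\log(1/\pi_{j_A})+32\le32Ed_A$. By \eqref{eq:tv},
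\[
E\big[2\|m_A\|^2+3v_A\big]=5J\le160\,Ed_A,
\]
so some site satisfies the claimed inequality. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Halve all the weights, and add the penalty $f_0=0$ with weight $\frac12$. With these new weights put
\[
d(\theta,\tau)=\min_{j\ge0}\{r_{f_j}(\theta,\tau)+\log(e/\pi_j)\}.
\]
The minimum is attained because the weights are summable. Since $r_{f_0}=p$, we have $1\le d\le p+2$. Also $d$ is at most $1+\log2$ times the minimum in the statement of the theorem.

\smallskip\noindent{\bf Finitely many pairs.} Given finitely many pairs $(\theta_a,\tau_a)$, turn each into a site by attaching a minimizing index $j_a$. The sets
\[
F_a=\{\nu:2\|m_a\|^2+3v_a\le160\,d_a\}
\]
are closed. By Lemma~\ref{lem:key} and Fact 5 they have a common point $\nu$. For this $\nu$, Lemma~\ref{lem:moment} applies at every site. It gives a convex $\Lambda$-Lipschitz function $f$ with $\cW_f(\theta_a,\tau_a)\le161\,d_a$ for all $a$. After subtracting a constant, $f(0)=0$.

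\smallskip\noindent{\bf All pairs.} Let $\cF$ be the set of convex $\Lambda$-Lipschitz functions vanishing at $0$. It is compact and metrizable under locally uniform convergence. The map $f\mapsto\cW_f(\theta,\tau)$ is lower semicontinuous on $\cF$. Indeed, the supremum in its definition is nonnegative and lower semicontinuous in $(f,\theta')$, so Fatou's lemma applies. Along a sequence with bounded values, nearly optimal points $\theta'$ stay bounded and so have a convergent subsequence.

The sets $\{f\in\cF:\cW_f(\theta,\tau)\le161\,d(\theta,\tau)\}$ are thus closed, and we have shown that any finitely many of them intersect. By compactness, some $f$ belongs to all of them. This proves the first assertion.

\smallskip\noindent{\bf Norms.} Suppose that every $f_j$ is even and positively homogeneous. Then $r_{f_j}(\theta,\tau)$, and hence $d(\theta,\tau)$, is unchanged when $(\theta,\tau)$ is replaced by $(\pm t\theta,t\tau)$ with $t>0$.

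In the finite step, give each site a mirror site $(-\theta_a,\tau_a,j_a)$, and use only those $\nu$ which weight the two equally. Then $U$ is even, and a site satisfies the inequality defining $F_a$ exactly when its mirror does. Applying Fact 5 on the simplex indexed by the pairs of sites gives an even $f$. The compactness step can then be carried out among the even functions in $\cF$.

For the resulting $f$, let $f^{(t)}(x)=f(tx)/t$. Then $f^{(t)}\in\cF$ and
\[
\cW_{f^{(t)}}(\theta,\tau)=\cW_f(t\theta,t\tau)\le161\,d(\theta,\tau).
\]
As $t\to\infty$, the functions $f^{(t)}$ increase to an even, convex, positively homogeneous limit $R_0$. By lower semicontinuity, this seminorm satisfies the same bound.

Finally, let $\tilde R=R_0+\|\cdot\|$, which is a norm. Fix $\theta'$ and $\tau$, and put $h(u)=(R_0(\theta'+\tau u)-R_0(\theta'))/\tau$. Adding $\|\cdot\|$ increases the bracket in the definition of $\cW$ by at most $2\|u\|\le\frac12\|u\|^2+2$. Writing $u=2u'$ and using $h(2u')\ge2h(u')$,
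\[
2\ip gu-\tfrac12\|u\|^2-2h(u)\le2\big[2\ip g{u'}-\|u'\|^2-2h(u')\big].
\]
Hence $\cW_{\tilde R}\le2\cW_{R_0}+2\le324\,d$, and $324(1+\log2)<550$. \qed

\section{Removing the Regularization Parameter}

\subsection{Proof of Theorem \ref{thm:comp}}

Scale $R$ so that $\|u\|\le R(u)\le\chi\|u\|$, where $\chi=\chi_R$. Every subgradient of $R$ then has length at most $\chi$, and every subgradient at a nonzero point has length at least $1$. Let $\infty R$ denote the indicator of $\{0\}$. We apply Theorem~\ref{thm:main} to the union of two families, each of total weight $\frac12$.
\begin{itemize}
\item The first consists of $2^jR/\chi$ for $j\ge0$, with weights proportional to $(j+1)^{-2}$.
\item The second consists of $\infty R$ and of $\lambda_kR$ for $0\le k\le K$, with equal weights. Here $\lambda_k=(1+1/p)^k/\chi$, and $K$ is the least integer with $\lambda_K\ge2\sqrt p$.
\end{itemize}
The size $N$ of the second family satisfies $\log N\le C(\log p+\eta_R)$. We add $\infty R$ to the first family as well, with a fixed share of its weight.

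\smallskip\noindent{\bf Proof of \eqref{eq:cone}.} At $\theta=0$ the penalty $\infty R$ has risk zero. Let $\theta\ne0$ and $S=\partial R(\theta)$, and let $\Pi$ be the projection onto $\cone(S)$. This cone is polar to the error cone, so
\[
w:=w(\bar A_c(\theta))=E\|g-\Pi g\| .
\]
We first find a single multiple of $S$ which is about as close to $g$ as the cone is. Comparisons of this type appear in \cite{almt,foma}, with error terms or conditions that depend on the norm.

We have $\Pi x\in l(x)S$, where $l(x)$ is the dual norm of $\Pi x$. Let $\lambda$ be a median of $l(g)$. By Markov's inequality, each of the closed sets
\[
G_\pm=\{x:\pm(l(x)-\lambda)\ge0,\ \|x-\Pi x\|\le4w\}
\]
has Gaussian measure at least $\frac14$. Let $x_\pm\in G_\pm$ be nearest to $g$. Since $S$ is convex, some convex combination of $\Pi x_+$ and $\Pi x_-$ lies in $\lambda S$. So $\dist(g,\lambda S)\le4w+\max_\pm\dist(g,G_\pm)$, and Fact 3 gives
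\[
D_0:=E\dist^2(g,\lambda S)\le C(w^2+1).
\]
By Jensen's inequality, $\lambda\le\dist(0,\lambda S)\le\sqrt{D_0}$.

Let $j\ge0$ be least such that $\lambda'=2^j/\chi\ge\lambda$. If $j=0$, then $\dist(g,\lambda'S)\le\dist(g,\lambda S)+1$. Otherwise $\lambda'=t\lambda$ with $1\le t\le2$, and
\[
E\dist^2(g,\lambda'S)=t^2E\dist^2(g/t,\lambda S)\le4D_0 .
\]
The last step is Jensen's inequality, as $g$ has the law of $g/t$ plus independent centered noise. In both cases \eqref{eq:subd} gives $r_{\lambda'R}(\theta,\tau)\le C(w^2+1)$. The code length of this member is $C+2\log(j+1)\le C(\eta_R+D_0)$. This proves \eqref{eq:cone}.

\smallskip\noindent{\bf Proof of \eqref{eq:path}.} By homogeneity we may take $\tau=1$. Let $e_\lambda=\prox_{\lambda R}(\theta+g)-\theta$ and $s_\lambda=g-e_\lambda$, so that $s_\lambda\in\lambda\,\partial R(\theta+e_\lambda)$. We compare an arbitrary $\lambda$ with a member of the second family.

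If $\lambda\le\lambda_0$, then $\|s_\lambda\|,\|s_{\lambda_0}\|\le1$. Hence $\|e_{\lambda_0}\|\le\|g\|+1\le\|e_\lambda\|+2$.

If $\lambda_{k-1}<\lambda\le\lambda_k$, then monotonicity of $\partial R$ gives $\ip{s_\lambda/\lambda-s_{\lambda_k}/\lambda_k}{s_{\lambda_k}-s_\lambda}\ge0$. It follows that $\|s_{\lambda_k}-s_\lambda\|\le(\lambda_k/\lambda-1)\|s_\lambda\|$, and so $\|e_{\lambda_k}\|\le2\|e_\lambda\|+\|g\|/p$.

If $\lambda>\lambda_K$, then either the estimate is $0$ and $e_\lambda=e_\infty$, or $\|s_\lambda\|\ge2\sqrt p$. In the second case $\|e_\lambda\|\ge2\sqrt p-\|g\|$, and so $\|e_{\lambda_0}\|\le\|e_\lambda\|+2(\|g\|-\sqrt p)_++1$.

Thus, with $\lambda'$ ranging over the second family,
\[
E\min_{\lambda'}\|e_{\lambda'}\|\le2E\inf_{\lambda\ge0}\|e_\lambda\|+C .
\]
Each $\|e_{\lambda'}\|$ is a $1$-Lipschitz function of $g$. By Fact 2, some $\lambda'$ satisfies
\[
E\|e_{\lambda'}\|^2\le1+\Big(2E\inf_\lambda\|e_\lambda\|+C+\sqrt{2\log N}\Big)^2 .
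\]
Its code length is $\log(2eN)$, and \eqref{eq:path} follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Both examples use the following way of building a norm.

\begin{lemm}\label{lem:embed}
Let $B\ge1$ and $L=4B^3$. Let $\cA$ be a nonempty set of pairs $(x,b)\in\R^{p-1}\times\R$ with $\|x\|\le B$ and $0\le b\le B$. There is a norm $R$ on $\R^p$ with $\chi_R\le5B^2$ and the following property. If $\|s\|\le B$ and $(x,b)$ maximizes $\ip sx-b$ over $\cA$, then $(s_0,s)\in\partial R(L,x)$ for some $s_0\in[0,1/B]$.
\end{lemm}

\begin{proof}
Let $R$ be the support function of the symmetric convex set
\[
K=\{(s_0,s):\|s\|\le B,\ |Ls_0+\ip s{x'}|\le2B^2+b'\text{ for all }(x',b')\in\cA\}.
\]
This set lies between the centered balls of radii $2/(5B)$ and $2B$, which bounds $\chi_R$. Given $s$ and a maximizer $(x,b)$, let $s_0=(2B^2+b-\ip sx)/L\in[0,1/B]$. For all $(x',b')\in\cA$,
\[
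Ls_0+\ip s{x'}=2B^2+b+\ip s{x'-x}\in[0,\,2B^2+b'] .
\]
So $(s_0,s)\in K$. Its inner product with $(L,x)$ is $2B^2+b$, the largest possible over $K$.
\end{proof}

\noindent{\bf Proof of (a).} Let $N=\lfloor p^{1/10}\rfloor$, $q=p-1-N$, $\beta=\frac12\sqrt{\log N}$ and $t_i=i/N$. Let $u_1,\dots,u_N$ be the standard basis of $\R^N$. Apply Lemma~\ref{lem:embed} with $B=2N\sqrt q$ and
\[
\cA=\big\{\big((\beta u_i,\,t_iz),\ t_i^2/2\big):1\le i\le N,\ z\in\R^q,\ \|z\|=1\big\}.
\]
For large $p$ we have $\chi_R\le p^2$. Let $\Theta$ consist of the points $\theta_i=(L,\beta u_i,0)$. Their pairwise squared distances are $\frac12\log N$, and the pairwise divergences of the observations are $\frac14\log N$. Fano's inequality gives the lower bound.

Now fix $i$ and split $g=(g_0,g',g'')\in\R\times\R^N\times\R^q$. Consider the event that $\|g'\|\le N$ and $\frac12\sqrt q\le\|g''\|\le2\sqrt q$. On it, take $\lambda=\|g''\|/t_i\le B$ and $s=(g',g'')/\lambda$, so that $\|s\|\le2$. Among the pairs in $\cA$ with index $j$, the best has $z=g''/\|g''\|$, and for it
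\[
\lambda(\ip sx-b)=\beta g'_j-\tfrac\lambda2(t_j-t_i)^2+\tfrac\lambda2t_i^2 .
\]
This is largest at $j=i$, because $\lambda/(2N^2)\ge2\beta N$ for large $p$. By Lemma~\ref{lem:embed}, the point $\bar x=(L,\beta u_i,t_iz)$ has $\bar s=(\lambda s_0,g',g'')\in\lambda\,\partial R(\bar x)$ with $0\le\lambda s_0\le1$. So $\prox_{\lambda R}(\bar x+\bar s)=\bar x$, and
\[
\|\prox_{\lambda R}(\theta_i+g)-\theta_i\|\le\|\theta_i+g-\bar x-\bar s\|+\|\bar x-\theta_i\|\le|g_0|+3 .
\]
The complementary event has probability at most $Ce^{-cN^2}$. On it we take $\lambda=0$, which contributes at most $C$ to the expected squared error.

\smallskip\noindent{\bf Proof of (b).} Since $N\le e^{cp}$, there are unit vectors $u_1,\dots,u_N\in\R^{p-1}$ at mutual distance at least $1$. Let $M=\sqrt p+2$. Put $(x_0,b_0)=(0,0)$ and $(x_i,b_i)=(M^iu_i,M^{2i})$ for $1\le i\le N$. Apply Lemma~\ref{lem:embed} to these pairs with $B=M^{2N}$. As $N\ge\log p$, we get $\eta_R\le C\log N$. Let $\Theta$ consist of the points $\theta_i=(L,x_i)$, $0\le i\le N$.

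Fix $i$. Let $\|z\|\le M$, and if $i\ge1$ assume also that $\ip z{u_i}=2$. Put $s=M^iz$. Then $\ip s{x_j}-b_j\le0$ for $j>i$. If $i\ge1$, this quantity equals $M^{2i}$ for $j=i$ and is at most $M^{2i}$ for $j<i$. So $(x_i,b_i)$ is a maximizer, and $M^{-i}\partial R(\theta_i)$ contains a point $(z_0,z)$ with $0\le z_0\le1$. Since $E(\|g\|-\sqrt p)_+^2\le1$, it follows that
\[
E\dist^2\big(g,M^{-i}\partial R(\theta_i)\big)\le C .
\]
By polarity and \eqref{eq:subd}, this gives both upper bounds.

Now suppose that a penalty $f$ has $r_f(\theta_i,\tau)\le d$ for all $i$ and $\tau$. Fix $g$. If the normalized error at $\theta_i$ converges to $e$ along a sequence $\tau\to0$, then $g-e\in\partial f(\theta_i)$ by Fact 1. Fatou's lemma therefore gives $E\dist^2(g,\partial f(\theta_i))\le d$.

Let $s_i(g)$ be the projection of $g$ onto $\partial f(\theta_i)$. Then $\bar s_i=Es_i(g)$ lies in $\partial f(\theta_i)$, and $\|\bar s_i\|\le\sqrt d$. Since $\theta_i-\theta_0=M^i(0,u_i)$, monotonicity gives
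\[
\ip{s_0(g)}{(0,u_i)}\le\ip{\bar s_i}{(0,u_i)}\le\sqrt d\qquad\text{for all }i\ge1 .
\]
Hence $E\max_i\ip g{(0,u_i)}\le2\sqrt d$. By Sudakov's inequality the left side is at least $c\sqrt{\log N}$. \qed

\section{Sub-Gaussian Designs and Generalized Linear Models}

\subsection{A Deterministic Bound}

Let $\delta\cL(\Delta)=\cL(\theta^*+\Delta)-\cL(\theta^*)-\ip{\nabla\cL(\theta^*)}\Delta\ge0$. In both models $-\nabla\cL(\theta^*)=\frac1nX^T\omega$. For a number $\alpha\in(0,1]$ to be chosen, put
\[
\tau=8\lambda_n/\alpha,\qquad\rho^2=4D/\alpha .
\]
By Lemma~\ref{lem:basic}, $\cW_R(\theta^*,\tau)<D$. So there is a point $\theta'=\theta^*+\tau b$ with $\|b\|^2\le D$ and
\[
E\sup_u\big[2\ip gu+\|u\|^2-P(u)\big]\le D,\qquad\text{where}\quad P(u)=2\|u\|^2+2\,\frac{R(\theta'+\tau u)-R(\theta')}\tau .
\]
In particular $P(u)\ge\|u\|^2-D$ for all $u$. The convex set $S=\{u:P(u)\le D\}$ therefore contains $0$, lies in $\sqrt{2D}\,B_2^p$, and has $w(S)\le D$. As $P$ is convex and $P(0)=0$, every $u$ lies in $\max(1,P(u)/D)\,S$. Let $V=b+(96/\alpha)S$.

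\begin{lemm}\label{lem:det}
Every solution of \eqref{eq:est} satisfies $\|\hat\theta_{\lambda_n}-\theta^*\|^2\le\tau^2\rho^2=256\lambda_n^2D/\alpha^3$, provided that
\begin{enumerate}
\item[(i)] $\delta\cL(\tau b)\le\tau^2D$;
\item[(ii)] $\ip{\frac1nX^T\omega}u\le\lambda_nD/4$ for all $u\in S$;
\item[(iii)] $\delta\cL(\tau v)\ge\alpha\tau^2\rho^2$ for all $v\in V$ with $\|v\|=\rho$.
\end{enumerate}
\end{lemm}

\begin{proof}
Suppose not. Since $\|b\|<\rho$, the segment from $\theta'$ to $\hat\theta_{\lambda_n}$ contains a point $\theta'+\tau u$ such that $v=b+u$ has length $\rho$. By convexity, the objective at this point is at most its value at $\theta'$. With (i) and (ii) this gives
\[
\tau^{-2}\delta\cL(\tau v)\le D+\frac\alpha8\Big[\tfrac14\max(D,P(u))-\tfrac12P(u)+\|u\|^2\Big].
\]
Since $P(u)\ge-D$, the first two terms in the bracket sum to at most $D/2-P(u)/4$. Also $\|u\|^2\le2\rho^2+2D$. Hence
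\[
0\le\tau^{-2}\delta\cL(\tau v)\le\tfrac52D-\tfrac\alpha{32}P(u)<3D .
\]
It follows that $P(u)\le96D/\alpha$, so $v\in V$. Then (iii) gives $\tau^{-2}\delta\cL(\tau v)\ge4D$, a contradiction.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:ls} and \ref{thm:glm}}

We show that each condition of Lemma~\ref{lem:det} holds with probability at least $1-e^{-t}$. Recall that $1\le t\le D$.

\smallskip\noindent{\bf Condition (i).} In both models $\delta\cL(\tau b)\le\frac{\tau^2}{2n}\|Xb\|^2$. Fact 6 for the set $\{b\}$ gives $\frac1n\|Xb\|^2\le2D$ when $n\ge C\kappa^4D$.

\smallskip\noindent{\bf Condition (ii).} We may assume $\sigma>0$. Apply Fact 6 to the vectors $(X_i,\omega_i/\sigma)$ and the set $S\times\{\pm\sqrt D\}$. This set has radius at most $\sqrt{3D}$ and width at most $2D$, so the deviation is at most $C\kappa^2D^{3/2}/\sqrt n$. The quadratic forms at $(u,\sqrt D)$ and $(u,-\sqrt D)$ differ by $4\sqrt D\,\sigma^{-1}\ip{\frac1nX^T\omega}u$, which has mean zero. Therefore
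\[
\sup_{u\in S}\ip{\tfrac1nX^T\omega}u\le C\kappa^2\sigma D/\sqrt n\le\lambda_nD/4 .
\]

\noindent{\bf Condition (iii) for squared loss.} Take $\alpha=\frac14$. The set $V$ has radius at most $C\sqrt D$ and width at most $CD$. For $n\ge C\kappa^4D$, Fact 6 gives $\frac1n\|Xv\|^2\ge\|v\|^2-D$ on $V$. Since $\rho^2=16D$, condition (iii) follows. This proves Theorem~\ref{thm:ls}.

\smallskip\noindent{\bf Condition (iii) for generalized linear models.} Let $c_0=1/(256\kappa^4)$ and $\alpha=c_0\ell/4$. For large $C'$ the hypothesis gives $\tau\rho\le1$. Let $I_i$ be the indicator of $|\ip{X_i}{\theta^*}|\le16\kappa^2\|\theta^*\|$. By Taylor's formula, for $\|v\|=\rho$,
\[
\delta\cL(\tau v)\ge\frac\ell{2n}\sum_iI_i\min\big(\tau^2\ip{X_i}v^2,1\big)\ge\frac{\ell\tau^2\rho^2}2\cdot\frac1n\sum_iI_i\min\big(\ip{X_i}{v/\rho}^2,1\big).
\]
The variable $\ip{X_i}{v/\rho}$ has second moment $1$ and fourth moment at most $16\kappa^4$. The Paley--Zygmund inequality gives $E\min(\ip{X_i}{v/\rho}^2,1)\ge2c_0$, and Chebyshev's inequality gives $P(I_i=0)\le c_0$. So the last average has mean at least $c_0$.

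Its terms lie in $[0,1]$ and are $2$-Lipschitz in $\ip{X_i}{v/\rho}$. We apply the bounded differences inequality, symmetrization, contraction and the first part of Fact 6. With probability at least $1-e^{-t}$, uniformly over $v\in V$ with $\|v\|=\rho$, the average falls below its mean by at most
\[
\frac{C\kappa\,w(V)}{\rho\sqrt n}+\sqrt{\frac t{2n}}\le C\kappa\sqrt{\frac D{\alpha n}} .
\]
This is at most $c_0/2$ when $n\ge C'D$. Condition (iii) follows, which proves Theorem~\ref{thm:glm}. \qed

\begin{thebibliography}{99}\small
\bibitem{almt} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp. Living on the edge: Phase transitions in convex programs with random data. \emph{Inf. Inference}, 3, 2014.
\bibitem{aha} F.~Aurenhammer, F.~Hoffmann, and B.~Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica}, 20, 1998.
\bibitem{bcfs} A.~Banerjee, S.~Chen, F.~Fazayeli, and V.~Sivakumar. Estimation with norm regularization. arXiv:1505.02294, 2015.
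\bibitem{bagg} P.~C. Bellec. Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.}, 46, 2018.
\bibitem{bshape} P.~C. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. \emph{Ann. Statist.}, 46, 2018.
\bibitem{blt} P.~C. Bellec, G.~Lecu\'e, and A.~B. Tsybakov. Slope meets Lasso: Improved oracle bounds and optimality. \emph{Ann. Statist.}, 46, 2018.
\bibitem{bezh} P.~C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.}, 49, 2021.
\bibitem{bima} L.~Birg\'e and P.~Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3, 2001.
\bibitem{bogo} S.~G. Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 163, 1999.
\bibitem{slope} M.~Bogdan, E.~van~den Berg, C.~Sabatti, W.~Su, and E.~J. Cand\`es. SLOPE: Adaptive variable selection via convex optimization. \emph{Ann. Appl. Stat.}, 9, 2015.
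\bibitem{caff} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214, 2000.
\bibitem{cemo} M.~Celentano and A.~Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.}, 50, 2022.
\bibitem{crpw} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{chat} S.~Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.}, 42, 2014.
\bibitem{dele} R.~Deswarte and G.~Lecu\'e. Minimax regularization. arXiv:1805.06964, 2018.
\bibitem{dirk} S.~Dirksen. Tail bounds via generic chaining. \emph{Electron. J. Probab.}, 20, 2015.
\bibitem{foma} R.~Foygel and L.~Mackey. Corrupted sensing: Novel guarantees for separating structured signals. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
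\bibitem{glcs} A.~Guntuboyina, D.~Lieu, S.~Chatterjee, and B.~Sen. Adaptive risk bounds in univariate total variation denoising and trend filtering. \emph{Ann. Statist.}, 48, 2020.
\bibitem{ksj} M.~Kliesch, S.~J. Szarek, and P.~Jung. Simultaneous structures in convex signal recovery: Revisiting the convex combination of norms. arXiv:1904.07893, 2019.
\bibitem{kkm} B.~Knaster, C.~Kuratowski, and S.~Mazurkiewicz. Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \emph{Fund. Math.}, 14, 1929.
\bibitem{leme} G.~Lecu\'e and S.~Mendelson. Regularization and the small-ball method I: Sparse recovery. \emph{Ann. Statist.}, 46, 2018.
\bibitem{losc} O.~Leong, E.~O'Reilly, Y.~S. Soh, and V.~Chandrasekaran. Optimal regularization for a data source. arXiv:2212.13597, 2022.
\bibitem{leba} G.~Leung and A.~R. Barron. Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
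\bibitem{lrs} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015.
\bibitem{nrwy} S.~Negahban, P.~Ravikumar, M.~J. Wainwright, and B.~Yu. A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statist. Sci.}, 27, 2012.
\bibitem{oyha} S.~Oymak and B.~Hassibi. Sharp MSE bounds for proximal denoising. \emph{Found. Comput. Math.}, 16, 2016.
\bibitem{ojfeh} S.~Oymak, A.~Jalali, M.~Fazel, Y.~C. Eldar, and B.~Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. arXiv:1212.3753, 2012.
\bibitem{oth} S.~Oymak, C.~Thrampoulidis, and B.~Hassibi. The squared-error of generalized Lasso: A precise analysis. arXiv:1311.0830, 2013.
\bibitem{suca} W.~Su and E.~J. Cand\`es. SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.}, 44, 2016.
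\bibitem{tala96} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
\bibitem{tala14} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{tgv} Y.~Traonmilin, R.~Gribonval, and S.~Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540, 2021.
\end{thebibliography}

\end{document}
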